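# A Short Proof of the Optimal Competitive Ratio for Convex Congestion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online optimization with congestion effects. Unweighted tasks arrive one at a time, each must be given one of its admissible sets of resources, and every resource incurs a cost that is non-decreasing in its number of tasks and vanishes only at zero. Fischer, Paccagnan and Vinci (APPROX 2025) gave a lower bound on the competitive ratio of every deterministic algorithm. They also showed that, for strictly convex costs, a greedy algorithm run on modified costs attains it.

We give a short, self-contained proof of this theorem, in which convexity replaces strict convexity. The modified cost of a resource is defined as the largest gain that the lower-bound adversary can obtain from its current congestion. This function is a supremum of convex functions, hence convex. Adding one round to the adversary's strategy gives the inequality that the greedy analysis requires.

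**Keywords and phrases** Online Algorithms, Competitive Ratio, Greedy Algorithms, Potential Functions, Congestion Games

## 1 Introduction

In many allocation problems a resource becomes more expensive as more tasks use it. Load balancing, routing and social cost minimization in congestion games are all of this kind. When tasks must be served on arrival, one asks how close an algorithm can stay to the best allocation in hindsight.

Fischer, Paccagnan and Vinci [6] answered this question for unweighted tasks and deterministic algorithms. They associate an explicit quantity $\mathsf{CR}(c)$ with each cost function $c$. For a class $\mathcal C$ of costs, they prove that no algorithm has competitive ratio below $\sup_{c\in\mathcal C}\mathsf{CR}(c)$ [6, Theorem 1]. If the costs are strictly convex, a greedy algorithm with suitably modified costs attains this value [6, Theorem 7].

The hard step is to show that suitable modified costs exist. In [6] this is Lemma 6, supported by Lemmas 11–13. The argument passes to a second infinite linear program, builds a solution by a minimizing recursion, and unrolls the recursion by induction. It then proves that the resulting latencies are monotone, using a further induction and a contradiction at infinity. We replace this whole argument by one definition and three direct checks.

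### Our contribution and techniques

We prove both halves of the theorem without relying on any earlier result. Throughout, cost functions are non-decreasing and vanish only at zero.

- For every class $\mathcal C$ of cost functions, no deterministic algorithm has competitive ratio below $\sup_{c\in\mathcal C}\mathsf{CR}(c)$, even for load balancing on identical resources (Theorem 1).
- If the functions in $\mathcal C$ are convex and this supremum is finite, a greedy algorithm with modified costs attains it (Theorem 4). No strictness or growth assumption is needed.

We also recover the finite linear program of [6] for bounded congestion (Corollary 5). We do not revisit the estimates in [6] that are specific to polynomial costs.

**Techniques.** A strategy of the adversary is a finite sequence $\sigma$ of integers. Suppose that it is played on resources that already carry $y$ tasks. Let $F_\sigma(y)$ be the algorithm's final cost per resource, minus $\mathsf{CR}(c)$ times the cost per resource of a benchmark allocation of the new tasks. We take $\Phi=\sup_\sigma F_\sigma$ as the modified cost. Then $\Phi(0)=0$ by the definition of $\mathsf{CR}(c)$, and $\Phi$ is convex because every $F_\sigma$ is. The remaining requirement is an inequality between $\Phi(y)$ and $\Phi(y+1)$, which holds because the adversary may put any round in front of any strategy.

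This construction (Lemma 3) is our contribution. The lower-bound instance and the greedy analysis are those of [6], presented more compactly.

### 1.1 Related work

**Online load balancing.** The comparison of greedy choices with an optimal allocation, used in Lemma 2, goes back to Awerbuch et al. [1]. Adversaries that work in rounds and discard the resources the algorithm has avoided appear in Azar, Naor and Rom [2] and in Kalyanasundaram and Pruhs [8]. For weighted tasks and power costs, Caragiannis [4] obtained tight deterministic bounds. Li, Li and Nagarajan [9] recently gave an elementary analysis for network design with heterogeneous powers. These results do not determine the ratio for unweighted tasks and a general convex cost, for which the only earlier proof we know is that of [6].

**Auxiliary objectives.** Devanur and Jain [5] characterized the optimal ratio of online matching for each concave return function. Patton [10] runs a continuous greedy algorithm on a fixed mixture of rescaled copies of a concave objective. Our $\Phi$ is similar in spirit, being a supremum of penalized mixtures of shifted copies of the cost. Sang, Sun and Tan [11] describe families of optimal pricing rules, bounded by extremal solutions of a differential equation, for allocation with convex supply costs. All three works treat fractional maximization problems.

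**Value functions.** Defining a potential as a supremum over all continuations is a standard idea from dynamic programming. It underlies Burkholder's method for martingale inequalities [3] and its use in online learning by Foster, Rakhlin and Sridharan [7]. We apply it to the adversary of [6].

### Organization of the paper

Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds, and together form the complete proof. Sections 5 and 6 record consequences for computation and for taxes.

## 2 Problem formulation

Write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. A *cost function* is a non-decreasing map $c:\mathbb N_0\to\mathbb R_{\ge0}$ with $c(0)=0$ and $c(x)>0$ for $x>0$. A function $f$ on $\mathbb N_0$ is *convex* if $2f(y)\le f(y-1)+f(y+1)$ for all $y\in\mathbb N$, that is, if its increments are non-decreasing.

An instance has a finite set $\mathcal R$ of resources, a cost function $c_r$ for each $r\in\mathcal R$, and tasks $t=1,\dots,T$. Task $t$ comes with a non-empty family $\mathcal A_t$ of non-empty subsets of $\mathcal R$, its *actions*. An *allocation* $a=(a_1,\dots,a_T)$ selects an action $a_t\in\mathcal A_t$ for every task. The *congestion* of $r$ is $|a|_r=|\{t:r\in a_t\}|$, and the total cost is
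$$C(a)=\sum_{r\in\mathcal R}c_r(|a|_r).$$
In a *load balancing* instance every action is a singleton. Resources are *identical* if they all have the same cost function.

An online algorithm knows the resources and their costs, and chooses $a_t$ irrevocably after seeing $\mathcal A_1,\dots,\mathcal A_t$. All algorithms in this paper are deterministic. The *competitive ratio* of an algorithm over a non-empty class $\mathcal C$ of cost functions is the supremum of its cost divided by $\min_a C(a)$, over all instances whose cost functions lie in $\mathcal C$.

## 3 Lower Bound on the Competitive Ratio

A *profile* is a sequence $\sigma=(x_0,\dots,x_k)$ with $k\ge0$, $x_0,\dots,x_{k-1}\in\mathbb N$ and $x_k=0$. It is *trivial* if $k=0$. Its *weights* are
$$p_i=\frac1{x_i+1}\prod_{h<i}\frac{x_h}{x_h+1},\qquad i=0,\dots,k. \tag{1}$$
They are positive and, by telescoping, sum to $1$. For a cost function $c$, define
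$$\mathsf{CR}(c)=\sup_{\sigma\text{ non-trivial}}\ \frac{\sum_{i=0}^k p_i\,c(i)}{\sum_{i=0}^k p_i\,c(x_i)}. \tag{2}$$

This is the quantity in [6, Equation (1)]. There, the coefficient of $c(i)$ and of $c(x_i)$ is $\frac1{x_i}\prod_{h=1}^{i}\frac{x_h}{x_h+1}$ for $i<k$, and the coefficient of the last term $c(k)$ is $\prod_{h=1}^{k-1}\frac{x_h}{x_h+1}$. Multiplying all coefficients by $x_0/(x_0+1)$ gives $p_0,\dots,p_k$.

▶ **Theorem 1.** *For every class $\mathcal C$ of cost functions, every deterministic online algorithm has competitive ratio at least $\sup_{c\in\mathcal C}\mathsf{CR}(c)$. This remains true for load balancing instances with identical resources.*

**Proof.** Fix an algorithm, a function $c\in\mathcal C$ and a non-trivial profile $(x_0,\dots,x_k)$. Take $n=\prod_{h<k}(x_h+1)$ resources with cost $c$, all initially *active*. We play rounds $i=0,\dots,k$. Round $i$ starts with $n_i=n\prod_{h<i}\frac{x_h}{x_h+1}$ active resources, each of congestion $i$. By the choice of $n$, the number $n_i$ is a multiple of $x_i+1$.

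In round $i$, split the active resources into $np_i$ blocks of size $x_i+1$. For each block release $x_i$ tasks, one at a time. Each task may use any single resource of the block that has not yet received a task in this round. The algorithm therefore leaves exactly one resource of the block unused in this round, and we *retire* that resource. The other $n_ix_i/(x_i+1)$ active resources now have congestion $i+1$ and remain active. Since $x_k=0$, round $k$ has no tasks and retires all remaining resources. As the algorithm is deterministic, this procedure defines a fixed instance.

The retired resource of a block was admissible for all tasks of that block. Let $\tilde a$ assign all of them to it. Each of the $np_i$ resources retired in round $i$ then has final congestion $i$ under the algorithm and $x_i$ under $\tilde a$. So the algorithm pays $n\sum_ip_ic(i)$, while the optimum is at most $n\sum_ip_ic(x_i)$. Taking the supremum over profiles and over $c$ proves the claim. ◀

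## 4 Matching the Lower Bound with a Greedy Algorithm

Give each resource a *modified cost* $\Phi_r:\mathbb N_0\to\mathbb R$ with $\Phi_r(0)=0$. Its increments $\hat\ell_r(j)=\Phi_r(j)-\Phi_r(j-1)$ are the *modified latencies*. When task $t$ arrives and the current congestions are $(z_r)_{r\in\mathcal R}$, the *greedy algorithm* chooses
$$a_t\in\arg\min_{A\in\mathcal A_t}\ \sum_{r\in A}\hat\ell_r(z_r+1),$$
with ties broken by any fixed rule. Equivalently, it minimizes the increase of the potential $\sum_r\Phi_r(z_r)$. This is Algorithm 1 of [6], where a rule that derives $\hat\ell_r$ from $c_r$ is called a latency transformation.

The analysis rests on the following condition on a cost function $c$, a modified cost $\Phi$ and a number $\lambda$:
$$x\,\bigl(\Phi(y+1)-\Phi(y)\bigr)\ \le\ \Phi(y)+\lambda c(x)-c(y)\qquad\text{for all }x,y\in\mathbb N_0. \tag{3}$$
Lemma 2, a restatement of [6, Lemma 4], shows that this condition suffices when $\Phi$ is convex. Lemma 3 shows that it can be met with $\lambda=\mathsf{CR}(c)$.

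▶ **Lemma 2.** *Suppose that, for every resource $r$, the function $\Phi_r$ is convex, $\Phi_r(0)=0$, and $(c_r,\Phi_r,\lambda)$ satisfies (3). Then the greedy allocation $a$ satisfies $C(a)\le\lambda C(\tilde a)$ for every allocation $\tilde a$.*

**Proof.** Let $y_r=|a|_r$ and $x_r=|\tilde a|_r$. At step $t$ the algorithm could have chosen $\tilde a_t$, and every resource $r$ had congestion at most $y_r$. By convexity, step $t$ therefore raises the potential by at most $\sum_{r\in\tilde a_t}(\Phi_r(y_r+1)-\Phi_r(y_r))$. Summing over $t$ and applying (3) gives
$$\sum_r\Phi_r(y_r)\ \le\ \sum_r x_r\bigl(\Phi_r(y_r+1)-\Phi_r(y_r)\bigr)\ \le\ \sum_r\Phi_r(y_r)+\lambda C(\tilde a)-C(a).$$
Cancelling $\sum_r\Phi_r(y_r)$ concludes the proof. ◀

Now let $c$ be a cost function with $\lambda:=\mathsf{CR}(c)<\infty$. For $y\in\mathbb N_0$ define
$$F_\sigma(y)=\sum_{i=0}^kp_i\bigl(c(y+i)-\lambda c(x_i)\bigr),\qquad \Phi_c(y)=\sup_\sigma F_\sigma(y), \tag{4}$$
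where the supremum is over all profiles $\sigma=(x_0,\dots,x_k)$, including the trivial one.

▶ **Lemma 3.** *Let $c$ be a convex cost function with $\lambda=\mathsf{CR}(c)<\infty$. Then $\Phi_c$ is finite, non-decreasing and convex, $\Phi_c(0)=0$, and $(c,\Phi_c,\lambda)$ satisfies (3).*

**Proof.** Write $\Phi=\Phi_c$.

*Value at zero.* The trivial profile has $F_\sigma=c$, so $\Phi\ge c$. Every other profile has $F_\sigma(0)\le0$ by (2). Hence $\Phi(0)=0$.

*Finiteness and condition (3).* Let $x\in\mathbb N$, and let $x\sigma$ be the profile obtained by putting $x$ in front of $\sigma$. By (1), its weights are $\frac1{x+1},\frac{x}{x+1}p_0,\dots,\frac{x}{x+1}p_k$. Therefore
$$c(y)-\lambda c(x)+xF_\sigma(y+1)=(x+1)F_{x\sigma}(y)\le(x+1)\Phi(y).$$
Taking the supremum over $\sigma$ gives
$$c(y)-\lambda c(x)+x\Phi(y+1)\le(x+1)\Phi(y). \tag{5}$$
With $x=1$, this shows that $\Phi(y+1)$ is finite whenever $\Phi(y)$ is. Since $\Phi(0)=0$, all values of $\Phi$ are finite. Rearranging (5) now gives (3) for $x\ge1$. For $x=0$, condition (3) is the inequality $\Phi\ge c$.

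*Monotonicity and convexity.* Each $F_\sigma$ is a positive combination of shifts of $c$, minus a constant. It is therefore non-decreasing and convex, and both properties pass to a pointwise supremum. ◀

The two lemmas give the main result.

▶ **Theorem 4.** *Let $\mathcal C$ be a class of convex cost functions and let $\lambda^*=\sup_{c\in\mathcal C}\mathsf{CR}(c)$. If $\lambda^*<\infty$, the greedy algorithm with modified costs $\Phi_r=\Phi_{c_r}$ has competitive ratio exactly $\lambda^*$ over $\mathcal C$, and no deterministic online algorithm does better. Its modified latencies are non-negative and non-decreasing. If $\lambda^*=\infty$, every deterministic online algorithm has unbounded competitive ratio.*

**Proof.** Suppose that $\lambda^*<\infty$. Condition (3) remains true when $\lambda$ increases. So, by Lemma 3, the hypotheses of Lemma 2 hold with $\lambda=\lambda^*$, and the ratio of the greedy algorithm is at most $\lambda^*$. The claim about latencies is the monotonicity and convexity of $\Phi_{c_r}$. The remaining claims follow from Theorem 1. ◀

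▶ **Remark (why the proof is shorter).** The recursion in [6] starts from $y=0$ and makes each new value as large as (3) allows. The convexity of the result must then be established separately. In contrast, $\Phi_c$ is the *smallest* solution of (3), since induction on the length of $\sigma$ shows that every solution dominates every $F_\sigma$. The smallest solution inherits convexity directly from $c$.

▶ **Remark (growth of the costs).** The proof in [6] uses $c(x)/x\to\infty$, below its Equation (3) and in its Lemma 13. Strict convexity alone does not imply this, as $c(x)=x^2/(x+1)$ shows. Lemma 3 makes no use of such growth, so Theorem 4 also covers these functions.

## 5 Computing the modified costs

Formula (4) is a supremum over infinitely many profiles and is not itself an algorithm. When congestion is bounded, a finite linear program suffices, as observed in [6, Corollary 8]. We include the short deduction.

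For $m\in\mathbb N$, let $\mathrm{LP}(c,m)$ be the program in the variables $\lambda,\Phi(1),\dots,\Phi(m+1)$, with $\Phi(0)=0$, that minimizes $\lambda$ subject to (3) for $0\le x,y\le m$ and to the convexity of $\Phi$ on $\{0,\dots,m+1\}$. It has $O(m^2)$ constraints. For rational costs it can thus be solved in time polynomial in $m$ and in the encoding length of $c(1),\dots,c(m)$.

▶ **Corollary 5.** *Consider instances with costs in $\mathcal C$ in which no allocation puts more than $m$ tasks on a resource. Each $\mathrm{LP}(c,m)$ has an optimal solution, with value denoted by $\lambda_{c,m}$. The greedy algorithm using these solutions has competitive ratio at most $\sup_{c\in\mathcal C}\lambda_{c,m}$ on such instances. If $c$ is convex, then $\lambda_{c,m}\le\mathsf{CR}(c)$.*

**Proof.** The choice $\Phi(y)=c(m)y$ and $\lambda=mc(m)/c(1)$ is feasible. The constraints for $(x,y)=(0,1)$ and $(1,0)$ give $c(1)\le\Phi(1)\le\lambda c(1)$, so $\lambda\ge1$ and an optimum exists. On these instances, the proof of Lemma 2 uses only the constraints of the finite programs, which gives the bound on the ratio. Finally, if $c$ is convex and $\mathsf{CR}(c)<\infty$, then $(\mathsf{CR}(c),\Phi_c)$ is feasible by Lemma 3. ◀

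## 6 A Game-Theoretic Reading

As explained in [6, Section 6], the greedy algorithm can be run by selfish agents who choose on arrival. The $y$-th user of a resource with cost $c$ experiences latency $c(y)/y$. Charging that user the extra amount $\hat\ell(y)-c(y)/y$ makes myopic choices agree with the greedy rule.

For convex $c$ with $\mathsf{CR}(c)<\infty$, the charges obtained from $\Phi_c$ are never negative. Indeed, since the weights sum to $1$,
$$F_\sigma(y)-c(y)=\sum_ip_i\bigl(c(y+i)-c(y)\bigr)-\lambda\sum_ip_ic(x_i),$$
and the right-hand side is non-decreasing in $y$ by convexity. Hence $\Phi_c-c$ is non-decreasing, and so
$$\hat\ell(y)\ \ge\ c(y)-c(y-1)\ \ge\ c(y)/y.$$
The ratio in Theorem 4 can therefore be reached with taxes alone.
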